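# When Buyers Collude: Watermarking Neural Networks Against Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor who sells a trained model to many customers needs to know which of them leaked it. Adi, Baum, Cisse, Pinkas and Keshet showed that strong backdoors and commitments yield a watermark that the holder of one copy cannot remove. Their theorem does not cover customers who pool their copies.

We extend the theorem to coalitions and determine, for every classification task and up to polynomial losses, when this is possible. Against query-bounded pirates, a colluder can be identified exactly when two disjoint coalitions cannot arrive at the same useful model. The verifier needs only predictions on random inputs. We show that backdoors which change only their triggers withstand coalitions, given obfuscation, and that general strong backdoors do not. For networks with Gaussian weights, hardness of learning replaces the backdoor assumption, and the number of colluders we tolerate is optimal for halfspaces.

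## 1 Introduction

A neural network is expensive to train and free to copy. Adi et al. [1] proposed to protect it by planting a secret set of mislabeled inputs. Their main theorem turns a *strong backdoor* and a commitment scheme into a privately verifiable watermark.

The adversary in that theorem holds one marked model, but a vendor sells many. If every copy has the same mark, a leak cannot be attributed. If the marks differ, buyers can compare copies: three buyers whose models differ only on disjoint trigger sets erase all three marks by a majority vote.

Fingerprinting codes [2, 3] address collusion under a *marking assumption*, which says that a coalition cannot alter what its copies have in common. For models this assumption is the main difficulty. A pirate may distill, ensemble or retrain, and has to preserve only accuracy.

**Contribution.** We replace strong backdoors by a condition that mentions neither triggers nor verification. The *overlap* measures how often two independent coalitions can end up with the same useful model.

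1. Low overlap yields a black-box watermark that names a colluder. Conversely, every such watermark yields low overlap, even if its verifier is white-box (Theorem 1). A strong backdoor gives the one-copy case of our hypothesis.
2. Strong backdoors that change only their triggers, together with obfuscation, give a polynomial-time scheme for any prescribed polynomial number of colluders (Theorem 2). In contrast, some task has strong backdoors while three colluders defeat every scheme with noticeable probability (Theorem 3).
3. Suppose that an architecture with Gaussian weights needs $m$ examples to be learned. At constant noise level, perturbing its weights allows us to trace $\Omega(\sqrt{m/n})$ colluders, where $n$ is the security parameter (Theorem 4). This is optimal for halfspaces.

Theorems 1, 3 and 4 bound the pirate's access to the ground truth and leave its running time free, an alternative model mentioned in [1]. The verifier of Theorems 1 and 4 need not run in polynomial time. Section 4.1 gives an efficient counterpart of Theorem 1, with inverse-polynomial error.

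**Previous and Concurrent Work.** Głuch et al. [4] show that every task admits a watermark, a defense or a transferable attack. Goldwasser et al. [5] remove backdoors by random self-reducibility, and Canetti, Goldwasser and Zamir [6] relate ownership proofs to self-correction. Christ et al. [7] prove unremovability of Gaussian noise added to last-layer biases. These works concern one copy. Collusion has been studied for models by experiment [8], and with proofs for cryptographic functions [9] and for vectors under Euclidean distortion [10, 11].

The necessity of separating disjoint coalitions goes back to Boneh and Shaw [2]. Tracing is also known to obstruct differential privacy [12, 13], and our overlap is a weak form of total-variation stability [14]. The new direction in Theorem 1 is that the absence of a stable pirate always yields a tracer. Theorem 2 combines familiar tools, namely codes and obfuscation. Theorem 3 uses the parity covers of [15], and Theorem 4 bounds agreement by hypercontractivity, as in [16].

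## 2 Definitions and Models

We write $[U]=\{1,\dots,U\}$. "Polynomial" and "negligible" refer to $n$.

### 2.1 Machine Learning

Inputs follow a distribution $\mu$, and labels lie in a finite set $L$. For classifiers $g,h$ let
$$d(g,h)=\Pr_{x\sim\mu}[g(x)\ne h(x)].$$
A *task* is a distribution of ground-truth functions $f$. A classifier $g$ is *$\rho$-useful* if $d(g,f)\le\rho$.

Fix a slack $\gamma>0$. We assume that the possible ground truths have a finite $\gamma/4$-net, of size at most $2^s$. This holds, for example, if $f$ has an $s$-bit description.

A *pirate* is a randomized algorithm that receives full descriptions of some models and makes at most $q$ adaptive queries to the oracle $\mathcal O^f$. It outputs a classifier of any architecture, from a countable set of its choice.

### 2.2 Sellers and Overlap

A *seller* holds a random master key $\theta$, which may depend on $f$ in any way and typically contains a trained model. From a fresh, independent seed $\omega$ it produces a copy $h(\theta,\omega)$.

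Give a pirate $\mathcal A$ the copies for a list $S$ of $K$ seeds, and put
$$Q_S(g)=\Pr[\mathcal A\text{ outputs }g\text{, and }g\text{ is }\rho\text{-useful}\mid\theta,S].$$
With $\rho$ and $q$ understood, the seller's *overlap* is
$$\alpha(K)=\sup_{\mathcal A}\ \mathbb E_{\theta,S,S'}\sum_g\min\{Q_S(g),Q_{S'}(g)\},$$
where $S,S'$ are independent. The sum is the largest probability with which two runs can be coupled to give the same useful classifier.

### 2.3 Strong Backdoors

As in [1], $\mathtt{SampleBackdoor}$ uses $\mathcal O^f$ to draw a backdoor $b$, which is a trigger set with target labels. The algorithm $\mathtt{Backdoor}(M,b)$ plants it in a model $M$. A classifier *carries* $b$ if it gives the target label on at least a prescribed fraction of the triggers. We call the scheme *strong with radius $\rho$* if each of the following events has negligible probability.

- **Collision.** Two independently sampled trigger sets intersect.
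- **Removal.** A pirate given $\mathtt{Backdoor}(M,b)$ outputs a $\rho$-useful classifier that does not carry $b$.
- **Guessing.** A classifier chosen independently of $b$, given $f$, is $\rho$-useful and carries $b$.

The first two formalize the requirements of [1]. The third replaces their assumption that unmarked models label inputs outside the task at random.

Take $\theta=(f,M)$, and let the seed be the coins that sample and plant $b$. Then
$$\min\{Q_S(g),Q_{S'}(g)\}\le Q_S(g)\mathbf 1[g\text{ does not carry }b]+Q_{S'}(g)\mathbf 1[g\text{ carries }b],$$
where $b$ comes from $S$. Hence **a strong backdoor gives a seller with negligible $\alpha(1)$.**

### 2.4 Commitments

We use a statistically hiding commitment $\mathtt{Com}$ that is binding against polynomial-size adversaries. All cryptographic primitives are assumed secure in the presence of $\mathcal O^f$. This is automatic if $f$ has polynomial-size circuits.

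Adi et al. post the verification key on a time-stamped bulletin board. We also ask the board to answer each post with a fresh public random string. This serves only to prevent false ownership claims.

## 3 Defining Watermarking for Many Buyers

A scheme for $U$ buyers consists of three algorithms.

- $\mathtt{KeyGen}$ outputs a secret key $\mathsf{mk}$, which includes the owner's model, and a public key $\mathsf{vk}$.
- $\mathtt{Mark}(\mathsf{mk},\mathsf{vk},u)$ outputs the copy for buyer $u$.
- $\mathtt{Verify}(\mathsf{mk},\mathsf{vk},g)$ names a buyer or outputs $\bot$.

Besides accuracy of the copies, we require the following properties.

- **Traceability** with radius $\rho$ and error $\delta$. A pirate receives $\mathsf{vk}$ and the copies of a set $C\subseteq[U]$, and outputs $g$. It wins if a buyer outside $C$ is named, or if $g$ is $\rho$-useful and the result is $\bot$. It must win with probability at most $\delta$. All sets $C$ are allowed unless we state a size bound.
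- **Non-trivial ownership.** Fix any classifier $g$. A polynomial-size adversary posts a commitment, receives the board's string and then chooses $\mathsf{mk}$. Verification of $g$ must name a buyer with probability at most $\delta$ plus a negligible term.
- **Unforgeability.** A polynomial-size adversary has $\mathsf{vk}$, all copies and $\mathcal O^f$. It must have negligible probability of finding a secret key and a model on which verification under $\mathsf{vk}$ names a buyer.

For one buyer with a useful copy, traceability gives the correctness and unremovability of [1], up to the error $\delta$.

## 4 Watermarking From Low Overlap

Fix a seller and $\delta\in(0,1)$. The construction has two ingredients.

**Rounding.** Query $g$ on
$$R=\lceil 8\gamma^{-2}\ln(2^{s+1}/\delta)\rceil$$
independent inputs from $\mu$, and compute its empirical distance to each member of the net. For each possible vector of results, fix in advance a classifier whose true distances all lie within $\gamma/4$ of that vector, or an arbitrary classifier if there is none. Output this classifier as $g^*$. It belongs to a finite set $\mathcal G$.

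By Hoeffding's inequality, all estimates are within $\gamma/4$ except with probability $\delta$. In that case, comparison through the net point closest to $f$ gives
$$d(g^*,f)\le d(g,f)+\gamma. \tag{1}$$
Rounding uses neither the keys nor $\mathcal O^f$.

**Fair tests.** A *test* consists of measurable functions $t_u(\theta,\omega_1,\dots,\omega_U,g)\ge0$, for $u\in[U]$ and $g\in\mathcal G$, with $\sum_ut_u\le1$. It is *fair* if, for all values of the other arguments,
$$\mathbb E_{\omega_u}\,t_u\le\delta/U. \tag{2}$$

The scheme uses a fair test, which we select in the proof.

**$\mathtt{KeyGen}$:**
1. Draw $\theta$, uniform strings $r_1,\dots,r_U$ of seed length, and an $n$-bit nonce.
2. Post a commitment $c$ to these values, and receive $\sigma_1,\dots,\sigma_U$ from the board.
3. Let $\mathsf{mk}$ be the opening and $\mathsf{vk}=(c,\sigma)$. The seeds are $\omega_u=r_u\oplus\sigma_u$.

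**$\mathtt{Mark}$:** Give $h(\theta,\omega_u)$ to buyer $u$.

**$\mathtt{Verify}$:**
1. Output $\bot$ if the opening is invalid.
2. Round $g$ to $g^*$.
3. Name $u$ with probability $t_u(\theta,\omega,g^*)$, and output $\bot$ with the remaining probability.

If only traceability is wanted, we omit the commitment and sample the seeds directly. Keys and seeds may then be real-valued.

**Theorem 1.** *The following hold for every task, radius $\rho$ and query budget $q$.*

*(a) Suppose that a seller satisfies, for some integer $k\ge1$,*
$$\alpha(kU)\le\frac{\delta^3}{2}\Big(1+\frac U{k\delta}\Big)^{-U}. \tag{3}$$
*Then some fair test makes the scheme traceable for $U$ buyers, with radius $\rho-\gamma$ and error $3\delta$. Verification uses only $R$ predictions on random inputs.*

*If master keys and copies are strings of polynomial length, and seeds are uniform strings of polynomial length, then the version with commitments also has non-trivial ownership and unforgeability. Its tracing error is larger by a negligible term.*

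*(b) Suppose that any scheme for $N$ buyers, possibly with a white-box verifier, traces coalitions of size at most $K$ with radius $\rho$ and error $\delta$. Then a seller that hands out the same copies has*
$$\alpha(K)\le2\delta+K^2/N.$$

Taking $k=\lceil U^2/\delta\rceil$ shows that overlap $\delta^3/6$ at coalition size $O(U^3/\delta)$ is sufficient. Part (b) shows that overlap $3\delta$ at size $\lfloor\sqrt{\delta U}\rfloor$ is necessary for error $\delta$. The two conditions therefore match up to polynomial losses in size and error, and an arbitrarily small loss in radius.

With $U=k=1$, Section 2.3 and part (a) recover the one-copy guarantee of [1] in the query-bounded model. With $k=1$ and larger $U$, part (a) gives the optimal bound of Section 6.

The idea of the proof is to reveal the seeds one at a time and watch the probability of the pirate's output. A buyer is named if their seed multiplies this probability by a large factor, which an unused seed rarely does. Suppose that the pirate avoids all such jumps. A larger coalition can then run it on a random selection of its copies, and a second-moment calculation shows that two such coalitions overlap. A minimax argument removes the dependence of the test on the pirate.

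**Proof.** We first choose the test and then check each property.

**A test for a known pirate.** Let $\mathcal A$ receive all $U$ copies and output members of $\mathcal G$. For $0\le u\le U$ set
$$p_u(g)=\Pr[\mathcal A\text{ outputs }g\text{, and }g\text{ is }\rho\text{-useful}\mid\theta,\omega_1,\dots,\omega_u].$$
For each $g$ this is a martingale in $u$. The probability that $\mathcal A$ outputs a useful classifier and nobody is named is
$$\operatorname{esc}(t,\mathcal A)=\mathbb E\sum_gp_U(g)\Big(1-\sum_ut_u\Big).$$

Put $B=U/\delta$. Let $t$ name the first $u$ with $p_u(g)>Bp_{u-1}(g)$, if there is one. By Markov's inequality this test is fair. Define
$$\ell_u(g)=\frac{p_u(g)}{p_{u-1}(g)}\,\mathbf 1[p_u(g)\le Bp_{u-1}(g)],$$
with $0/0=0$. Then $0\le\ell_u\le B$ and $\mathbb E_{\omega_u}\ell_u\le1$. Moreover,
$$\operatorname{esc}(t,\mathcal A)=\mathbb E_\theta\sum_ge(g),\qquad e(g)=p_0(g)\,\mathbb E_\omega\prod_u\ell_u(g).$$

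Now consider a pirate with $kU$ copies. It splits them into $U$ groups of size $k$, selects one copy at random from each group, and runs $\mathcal A$. For a selection $i\in[k]^U$, write $\ell_u^i$ for the corresponding factors. This pirate satisfies
$$Q_S(g)\ge X_S(g):=p_0(g)\,k^{-U}\sum_{i\in[k]^U}\prod_u\ell_u^i(g).$$

Fix $\theta$ and $g$. The mean of $X=X_S(g)$ is $e=e(g)$. To bound the second moment, take two selections $i,i'$ and integrate out the groups from last to first.

- If $i_u\ne i'_u$, the factors $\ell_u^i,\ell_u^{i'}$ are independent given the earlier groups. Their product has conditional mean at most $1$.
- If $i_u=i'_u$, bounding one factor by $B$ shows that the conditional mean is at most $B$.

Averaging over $i,i'$ gives
$$\mathbb EX^2\le p_0(g)^2V,\qquad V=(1+B/k)^U. \tag{4}$$

Let $X'$ be an independent copy of $X$, so that $\mathbb E\min(X,X')=\int_0^\infty\Pr[X>z]^2\,dz$. For any $\tau>0$, Cauchy–Schwarz and the inequality $(x-\tau)_+\le x^2/(4\tau)$ give
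$$e=\int_0^\tau\Pr[X>z]\,dz+\mathbb E(X-\tau)_+\le\sqrt{\tau\,\mathbb E\min(X,X')}+\frac{\mathbb EX^2}{4\tau}.$$
If $e>0$, take $\tau=p_0(g)^2V/(2e)$ and use (4). This yields
$$\mathbb E\min(X,X')\ge\frac{e^3}{2Vp_0(g)^2}.$$
Since $\sum_gp_0(g)\le1$, Hölder's inequality and (3) imply
$$\operatorname{esc}(t,\mathcal A)^3\le\mathbb E_\theta\sum_{g:\,p_0(g)>0}\frac{e(g)^3}{p_0(g)^2}\le2V\alpha(kU)\le\delta^3.$$

**One test for all pirates.** We use the minimax theorem in the following form [17]. Let a real function on a product of two convex sets be affine in each variable. If the first set is compact and the function is continuous in the first variable, then $\min\sup=\sup\min$.

Since $\mathcal G$ is finite, the tests that satisfy the constraints almost everywhere form a weak\*-compact convex subset of a finite product of $L^\infty$ spaces. Pirates form a convex set under mixing. The function $\operatorname{esc}$ is affine in each variable and weak\*-continuous in the test. Hence one test has $\operatorname{esc}\le\delta$ against all pirates. Setting it to zero on the null sets where a constraint fails makes it fair everywhere. We use this test.

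**Functionality-preserving.** The copies have exactly the distribution chosen by the seller.

**Traceability.** By statistical hiding, we may replace $c$ in the pirate's view by a commitment to zeros, at negligible cost. The public key is then independent of $(f,\theta,\omega)$.

For $u\notin C$, the seed $\omega_u$ is independent of $\theta$, the other seeds and $g^*$ together. By (2), the total probability of naming a buyer outside $C$ is at most $\delta$.

The pirate followed by rounding is itself a $q$-query pirate with outputs in $\mathcal G$. So the probability that $g^*$ is $\rho$-useful and nobody is named is at most $\delta$. Finally, (1) fails with probability at most $\delta$. These three events cover every way to win at radius $\rho-\gamma$.

**Non-trivial ownership.** Fix the commitment parameters and the adversary's state after it posts $c$. Let $a_v$ be the probability that it succeeds by opening $c$ to the value $v$, and let $a=\sum_va_v$. For each fixed $v$, the board's string makes the seeds uniform. Thus (2) gives $a_v\le\delta$.

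Two independent continuations therefore open $c$ to different values with probability at least $a^2-\delta a$. By binding and Jensen's inequality, $(\mathbb Ea)^2-\delta\,\mathbb Ea$ is at most negligible. Hence $\mathbb Ea$ is at most $\delta$ plus a negligible term.

**Unforgeability.** A successful adversary opens $c$. Opening it to the honest value requires guessing the nonce, which is statistically hidden and independent of the copies. Opening it to another value breaks binding, by a reduction that takes the honest committed value, $\sigma$ and the copies as advice.

**Necessity.** For (b), let $\theta$ contain all $N$ copies and everything that the verifier uses, including $f$ if it calls $\mathcal O^f$. A seed is a uniform buyer index.

Two lists $S,S'$ intersect with probability at most $K^2/N$. Let $z_S(g)$ be the probability, given $\theta$, that verification of $g$ does not name a member of $S$. For disjoint lists we have $z_S(g)+z_{S'}(g)\ge1$, and so
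$$\sum_g\min\{Q_S(g),Q_{S'}(g)\}\le\sum_gQ_S(g)z_S(g)+\sum_gQ_{S'}(g)z_{S'}(g).$$
By traceability, each sum on the right has expectation at most $\delta$. ∎

**Remark.** Let $E$ be any event determined by $(f,\theta)$. We may count only runs outside $E$ in the definitions of $Q_S$ and $p_u$. The proof of (a) is unchanged, and the tracing error grows by $\Pr[E]$.

### 4.1 From Detection to Efficient Tracing

Against efficient pirates, the counterpart of low overlap is an algorithm that recognizes the responsible coalition as a whole. A *detector* with error $\beta$ is a polynomial-time algorithm that takes $\theta$ and a list of $K$ seeds, and has black-box access to $g$. Whenever a polynomial-size pirate makes $g$ from the copies for $S$, each of the following events must have probability at most $\beta$:

- $g$ is useful and the detector rejects $S$;
- $g$ is useful and the detector accepts a fresh list $S'$.

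An efficient black-box scheme as in Theorem 1(b) gives a detector with $\beta\le\delta+K/N$: accept if the named buyer is on the list. The converse also holds.

**Proposition.** *Suppose that seeds are efficiently samplable and $K=kU$ is polynomial. A detector for $K$ seeds gives a polynomial-time tracer for $U$ buyers against polynomial-size pirates, with the same radius and error at most $6\beta+21U^3/k+2^{-n}$.*

**Proof.** Form $U$ groups of $k$ fresh seeds. Let $a_u$ be the probability that the detector accepts after $\omega_j$ is placed at a random position in group $j$, for every $j\le u$. By sampling, estimate all $a_u$ to within $1/(18U)$, with total failure probability $2^{-n}$. Name the first $u$ whose estimated increment $a_u-a_{u-1}$ is at least $2/(9U)$.

Apply the detector's guarantee to the pirate that selects one copy from each group. By Markov's inequality, except with probability $6\beta$, a useful $g$ has $a_U\ge2/3$ and $a_0\le1/3$. Some increment is then at least $1/(3U)$, so somebody is named.

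Now let $u$ be innocent, and fix $\theta$, $g$ and the other buyers' seeds. Let $G(s_1,\dots,s_k)$ be the acceptance probability as a function of group $u$, averaged over the other groups. Then
$$a_{u-1}=\mathbb EG,\qquad a_u=\frac1k\sum_i\mathbb E[G\mid s_i=\omega_u].$$
For independent $s_i$, the centered variables $\mathbb E[G\mid s_i]$ are projections of $G$ onto mutually orthogonal subspaces. Hence
$$\operatorname{Var}_{\omega_u}(a_u)\le\frac1k\sum_i\operatorname{Var}\big(\mathbb E[G\mid s_i]\big)\le\frac{\operatorname{Var}G}k\le\frac1{4k}.$$
Naming $u$ requires a true increment of at least $1/(9U)$. By Chebyshev's inequality this has probability at most $21U^2/k$. A union bound finishes the proof. ∎

## 5 Tracing From Backdooring

A strong backdoor bounds $\alpha(1)$. Whether it helps against coalitions depends on how it changes the rest of the model.

### 5.1 Backdoors That Change Only Their Triggers

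Call a backdoor *trigger-only* if $\mathtt{Backdoor}(M,b)$ gives the target labels on the triggers and agrees with $M$ elsewhere. In this subsection, models and pirates have polynomial size, and inputs and backdoors are efficiently samplable. An indistinguishability obfuscator makes equivalent circuits of equal size computationally indistinguishable.

We use Tardos's theorem [3]. There is an efficiently samplable binary code with $U$ rows and $O(U^2\log(U/\delta))$ columns, with an efficient accusation rule, such that the following holds for every word computed from a coalition's rows. An outsider is accused with probability at most $\delta$. Also, with probability at most $\delta$, the word matches the coalition on all its unanimous columns and no member is accused.

**Theorem 2.** *Assume indistinguishability obfuscation and a trigger-only strong backdoor with radius $\rho$. For every polynomial $U$ and inverse-polynomial $\gamma$, there is a polynomial-time scheme with black-box verification that traces all coalitions of $U$ buyers, with radius $\rho-\gamma$ and negligible error.*

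**Proof.** Sample a Tardos code with $\delta=2^{-n}$, and an independent backdoor $b_i$ for each column. For buyer $u$, override $M$ on the triggers of those $b_i$ where row $u$ has a $1$. Pad this circuit to a common size and obfuscate it. The verifier records which backdoors $g$ carries, applies the accusation rule to this word, and names the first accused buyer.

The word depends on the code only through the coalition's rows. It therefore suffices to show that a $(\rho-\gamma)$-useful $g$ violates a given unanimous column $i$ with negligible probability.

If the column is all zero on the coalition, then $g$ is independent of $b_i$ given $f$. A violation is then a guess.

If the column is all one, we construct a remover. Given $M'=\mathtt{Backdoor}(M,b_i)$, it samples the code and the other backdoors. It builds the coalition's copies by overriding $M'$ on the appropriate other triggers, obfuscates them and runs the pirate.

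Unless two trigger sets intersect, these circuits compute the same functions as the real ones. With sufficient padding, the obfuscated copies are therefore indistinguishable from the real copies, even given $b_i$.

Consider the event that $g$ does not carry $b_i$ and has empirical error at most $\rho-\gamma/2$ on $O(n/\gamma^2)$ fresh examples. It is efficiently testable, so its probabilities in the two experiments differ negligibly. By Hoeffding's inequality, a non-negligible violation probability would give a non-negligible removal probability. ∎

This reduction never trains a model.

### 5.2 General Strong Backdoors Do Not Suffice

**Theorem 3.** *For every polynomial $q$ there is a task with both of the following properties.*

1. *It has a strong backdoor with radius $1/5$ against $q$-query pirates, which changes a negligible fraction of the predictions.*
2. *Every seller whose copies are $1/20$-useful has $\alpha(3)=\Omega(1/n)$ at radius $1/5$, even for pirates that make no queries.*

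By Theorem 1(b), every scheme with such copies and at least $Cn$ buyers has error $\Omega(1/n)$ against three colluders, for a suitable constant $C$. The example is information-theoretic, and its inputs are very long.

**Proof.**

**The task.** Let $r=2^n$ and $\Delta=8r$. Take a finite connected bipartite $\Delta$-regular graph of girth greater than $4r$ [18]. By König's theorem, its edges have a proper coloring with $\Delta$ colors.

Fix a vertex $v_0$. A *state* is an edge set $t$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v\}$ for some vertex $v$, called its endpoint. The ground truth is $f_t$ for a uniform state $t$, and the owner's model equals it. Inputs are of two equally likely kinds:

- a uniform color, labeled by the parity of the number of edges of that color in $t$;
- a set $Z$ that contains each edge independently with probability $1/r$, labeled by the parity of $|t\cap Z|$.

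If $|t\triangle t'|=j$, then
$$0\le d(f_t,f_{t'})-\tfrac14\big(1-(1-2/r)^j\big)\le\frac j{2\Delta}. \tag{5}$$

**The backdoor.** A color acts on a state by toggling the edge of that color at its endpoint. This permutes the states, and it flips the label of that color and of no other color.

Draw $m=200(n+q)$ random colors as triggers and apply them in order. The targets are the flipped labels, and carrying the backdoor means matching more than half of them. Colors repeat, within or between two trigger sets, with negligible probability. By (5), at most a fraction $m/r$ of the predictions change.

Since the initial state is uniform, the resulting model $h$ is independent of the triggers. A $1/5$-useful classifier differs from $f_t$ on at most a fraction $0.4$ of the colors. For large $n$, it therefore differs from $h$ on at most a fraction $0.45$.

Fix the pirate's coins and a string of $q$ oracle answers, so that $g$ depends only on $h$. By Hoeffding's inequality, the probability that $g$ is this close to $h$ yet differs from it on at least half of the triggers is at most $e^{-m/200}$. A union bound over the $2^q$ strings rules out removal. The same inequality, applied to $f_t$, rules out guessing.

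**The attack.** Three colluders decode each copy to a state whose classifier is nearest to it. These classifiers are within $1/10$ of $f_t$. By (5), each decoded state $t'$ has $|t\triangle t'|\le r$.

The set $t\triangle t'$ has no cycle and at most two odd-degree vertices, so it is a path starting at the endpoint of $t$. The states within distance $r$ of $t$ thus form a tree. The colluders can find the tree path between any two of their states from the symmetric difference.

They compute the median of their three states. They choose one of the three states uniformly, and choose $j\in\{0,\dots,2r\}$ with probability $1/((j+1)H)$, where $H=O(n)$ is the normalizer. They output the classifier $j$ steps from the median toward the chosen state, or that of the median if the path is shorter.

The output state is no farther from $t$ than the farthest decoded state. By (5), its error is at most $1/10+1/16<1/5$.

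**The overlap.** Fix $\theta$. Decoding a random copy gives a distribution on the tree. We claim that there is a path $\Pi$, possibly a single vertex, with the following property. With probability at least $1/27$, the path between the first two of three independent states contains $\Pi$, and their median lies on $\Pi$.

Call an edge *balanced* if each side has mass greater than $1/3$.

- If balanced edges exist, let $\Pi$ be a maximal path of them. With probability at least $1/9$, the first two states lie at or beyond its respective ends. By maximality, each outward branch at an end has mass at most $1/3$. So with probability at least $1/3$, the third state avoids the branches that contain the first two.
- Otherwise, orient every edge toward its heavier side and let $\Pi$ be a sink. All its branches have mass at most $1/3$. With probability at least $2/9$, no two of the states share a branch.

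This proves the claim. Suppose that its event holds for both coalitions, and let their medians be $\ell$ steps apart. Each coalition outputs each of the $\ell+1$ vertices between the medians with probability at least $1/(3(\ell+1)H)$. Therefore $\alpha(3)\ge1/(3^7H)$. ∎

## 6 A Direct Construction for Neural Networks

We now derive low overlap from hardness of learning.

### 6.1 The Construction

Let $M_w$ be any architecture with real weights $w$, and let $\mu$ be arbitrary. We make two assumptions.

- **Gaussian weights.** Over the choice of ground truth and training, the owner's weights $w$ are standard Gaussian. Also, $d(M_w,f)\le\epsilon$ except with probability $\delta_0$.
- **Hardness of learning.** Given $m$ random examples labeled by $M_w$, no algorithm finds $g$ with $d(g,M_w)\le\rho+\epsilon+\gamma$ with probability greater than $\delta_0$.

The weights are Gaussian if the ground truth is a network with a Gaussian prior and the owner holds either that network or a posterior sample. We make no such claim for gradient descent.

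For an angle $\varphi\in(0,\pi/2)$, the seller takes $\theta=w$ and gives buyer $u$ the weights
$$w_u=w\cos\varphi+\xi_u\sin\varphi,$$
where the seeds $\xi_u$ are independent standard Gaussians.

### 6.2 Functionality-Preserving

Each copy has the same architecture and marginal distribution as the original. Its expected distance from the original is the noise sensitivity of the architecture at angle $\varphi$. For homogeneous halfspaces this is at most $\varphi/\pi$.

Consider also fully connected networks with sign activations and no biases. Suppose that the inputs to a unit and to its perturbed copy are at angle $\beta$. Their outputs differ with probability $\arccos(\cos\beta\cos\varphi)/\pi\le(\beta+\varphi)/\pi$. Sign vectors that differ in a fraction $x$ of their coordinates are at angle at most $\pi\sqrt x$. Induction and Jensen's inequality give expected distance $O(\varphi^{2^{1-D}})$ at depth $D$, regardless of the widths and of $\mu$.

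### 6.3 Traceability

**Theorem 4.** *Under the two assumptions above, the copies can be traced for $U$ buyers with radius $\rho-\gamma$ and error $3\delta+3\delta_0$, using black-box verification, whenever*
$$\gamma^2m\sin^2\varphi\ \ge\ 4U\big(q\ln|L|+4U\ln(2U/\delta)\big). \tag{6}$$

**Proof.** Set $\kappa=4e^{-\gamma^2m/2}$, which is less than $1$ by (6). Say that $g$ *covers* $w$ if $d(g,M_w)\le\rho+\epsilon$.

Repeatedly select a classifier that covers more than $\kappa$ of previously uncovered Gaussian measure. This stops after at most $1/\kappa$ steps. Let $W$ be the set covered.

With probability at least $1/2$, a sample of $m$ examples estimates the errors of all selected classifiers to within $\gamma/2$. For $w\in W$, the empirically best one then has error at most $\rho+\epsilon+\gamma$. Hardness of learning gives $\Pr[w\in W]\le2\delta_0$.

Using the remark after Theorem 1, exclude the event that $w\in W$ or $d(M_w,f)>\epsilon$. It has probability at most $3\delta_0$. Outside it, $g$ can be $\rho$-useful only if $w$ lies in
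$$A_g=\{w\notin W:g\text{ covers }w\},$$
and this set has measure at most $\kappa$.

Fix a pirate with $U$ copies. Let $\bar Q(g)$ be its output distribution when its oracle answers are replaced by uniform labels. This depends only on $w_1,\dots,w_U$. All the random answers are correct with probability at least $|L|^{-q}$, so
$$Q_S(g)\le|L|^q\,\mathbf 1_{A_g}(w)\,\bar Q(g).$$

Let $y$ be $\sum_uw_u$, scaled to be standard Gaussian. Its coordinatewise correlation $a$ with $w$ satisfies
$$1-a^2=\frac{\sin^2\varphi}{U\cos^2\varphi+\sin^2\varphi}\ge\frac{\sin^2\varphi}U.$$
The differences between the $w_u$ are independent of $(w,y)$. Put $\psi_g(y)=\mathbb E[\bar Q(g)\mid y]^{1/2}$. Then $\sum_g\|\psi_g\|_2^2=1$, and Jensen's inequality gives
$$\mathbb E\big[\bar Q(g)^{1/2}\mid w\big]\le\mathbb E[\psi_g(y)\mid w]=:(T_a\psi_g)(w).$$

Gaussian hypercontractivity [19] states that $\|T_a\psi\|_p\le\|\psi\|_2$ for $p=1+a^{-2}$. We use $\min(x,x')\le\sqrt{xx'}$, the independence of $S$ and $S'$, and Hölder's inequality to obtain
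$$\begin{aligned}
\mathbb E\sum_g\min\{Q_S(g),Q_{S'}(g)\}&\le|L|^q\sum_g\mathbb E\big[\mathbf 1_{A_g}(T_a\psi_g)^2\big]\\
&\le|L|^q\kappa^{1-2/p}\sum_g\|\psi_g\|_2^2.
\end{aligned}$$
Since $1-2/p=(1-a^2)/(1+a^2)\ge\sin^2\varphi/(2U)$, condition (6) yields
$$\alpha(U)\le2|L|^qe^{-\gamma^2m\sin^2\varphi/(4U)}\le2\Big(\frac\delta{2U}\Big)^{4U}\le\frac{\delta^3}2\Big(1+\frac U\delta\Big)^{-U}.$$
This is (3) with $k=1$. ∎

### 6.4 Optimality

Let $f=M_w$ be a random homogeneous halfspace with Gaussian inputs in dimension $p$. Take $\rho=1/5$ and $\gamma=1/50$. The normals of all halfspaces within $0.22$ of a fixed classifier lie in a cap of angle $0.44\pi$, whose measure is $e^{-\Omega(p)}$. Seeing $m$ labels multiplies a learner's success probability by at most $2^m$. Hardness of learning thus holds with $m=\Omega(p)$ and $\delta_0=e^{-\Omega(p)}$.

Let $\eta\le1/100$ and $\varphi=\pi\eta/2$. Each copy is then $\eta$-useful except with probability $e^{-\Omega(p)}$. For $n\ge\log p$ and $q\le Un$, Theorem 4 traces
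$$U=\Omega\big(\eta\sqrt{p/n}\big)$$
colluders with error $2^{-\Omega(n)}$.

No scheme with $\eta$-useful copies does better, by the averaging attack of [11]. The colluders replace each copy by the unit normal of a nearest halfspace, which is within $2\pi\eta$ of the true unit normal. They average these vectors, add noise $N(0,I/(400p))$, and output the resulting halfspace. With probability at least $3/4$ the noise has norm at most $1/10$, and the output is then $1/10$-useful. Hence some buyer $u$ is named with probability at least $1/(2U)$.

Leaving out $u$ moves the average by at most $4\pi\eta/U$. By Cauchy–Schwarz for the Gaussian likelihood ratio, the remaining buyers frame $u$ with probability at least
$$(2U)^{-2}\exp\big(-400p(4\pi\eta/U)^2\big).$$
For $2\le U\le2^{o(n)}$, error $2^{-\Omega(n)}$ therefore forces $U=O(\eta\sqrt{p/n})$.

## 7 Conclusion and Future Work

For query-bounded pirates, the only obstacle to tracing a model is that two coalitions can reach the same useful classifier. Strong backdoors exclude this for single buyers, but not always for three. Trigger-only backdoors and Gaussian weight noise both support tracing for large coalitions.

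Three questions remain open. The polynomial gap between the two parts of Theorem 1 may be reducible. We do not know whether the verifier of Theorem 4 can be made efficient for every architecture. We also do not know whether the weights produced by gradient descent admit a seller with low overlap.

## References

[1] Y. Adi, C. Baum, M. Cisse, B. Pinkas, J. Keshet. Turning your weakness into a strength: Watermarking deep neural networks by backdooring. USENIX Security 2018.

[2] D. Boneh, J. Shaw. Collusion-secure fingerprinting for digital data. IEEE Trans. Inf. Theory, 1998.

[3] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[4] G. Głuch, B. Turan, S. G. Nagarajan, S. Pokutta. The good, the bad and the ugly: Meta-analysis of watermarks, transferable attacks and adversarial defenses. arXiv:2410.08864.

[5] S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. arXiv:2411.03279.

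[6] R. Canetti, S. Goldwasser, O. Zamir. Proofs of ownership for machine learning models. Preprint, 2026 (cited from memory).

[7] M. Christ, S. Gunn, T. Malkin, M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861.

[8] H. Chen, B. D. Rouhani, F. Koushanfar. DeepMarks: A digital fingerprinting framework for deep neural networks. Preprint, 2018.

[9] R. Yang, M. H. Au, J. Lai, Q. Xu, Z. Yu. Collusion resistant watermarking schemes for cryptographic functionalities. ASIACRYPT 2019.

[10] J. Kilian, F. T. Leighton, L. Matheson, T. Shamoon, R. Tarjan, F. Zane. Resistance of digital watermarks to collusive attacks. ISIT 1998.

[11] F. Ergün, J. Kilian, R. Kumar. A note on the limits of collusion-resistant watermarks. EUROCRYPT 1999.

[12] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

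[13] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[14] A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML 2023.

[15] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.

[16] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.

[17] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.

[18] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[19] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
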